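# Scenario Counts for Lipschitz Chance Constraints under Concentration of Measure: Beyond the Wasserstein Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Soudjani and Majumdar replace a chance constraint with tolerance $\epsilon$ by a constraint on an empirical mean, tightened by a concentration margin and a sampling margin $\gamma$. We study how many scenarios this program needs when the decision set is arbitrary and the constraint is only Lipschitz in an uncertainty of dimension $p\ge2$. The dimension-free count that they state fails for data-dependent solutions, and the Wasserstein argument that repairs it needs order $\gamma^{-p}$ scenarios. Assume that all Lipschitz functions concentrate exponentially, with a concentration bound whose slope near level $\epsilon$ is at most $\kappa\ge\epsilon$. For fixed $p$ and up to logarithmic factors, we prove that order
$$\gamma^{-2}\log(1/\alpha)+\gamma^{-(p-1)/2}+(\kappa/\gamma)^{p-1}$$
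scenarios make every feasible point of the program satisfy the chance constraint with confidence $1-\alpha$. For the exponential bound supplied by a Poincaré inequality, $\kappa=2\epsilon$. For that bound and small $\epsilon,\gamma,\alpha$, we prove a lower bound that matches up to logarithmic factors. It applies to every sample-based inner approximation that retains the same decisions with the same confidence.

*Keywords:* Chance-Constrained Optimization, Non-Convex Scenario Program, Concentration of Measure, Sample Complexity, Minimax Lower Bound

## 1. INTRODUCTION

A chance-constrained program (CCP) asks for the cheapest decision that violates an uncertain constraint with probability at most $\epsilon$. When the uncertainty is known through samples, one solves a scenario program (SP) instead and must decide how many samples make its solution trustworthy. For convex programs this question has a tight answer (Campi and Garatti (2008)).

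Most non-convex results restrict the dependence on the decision. They use Lipschitz continuity on a finite-dimensional domain (Luedtke and Ahmed (2008); Wang and Ahmed (2008)), a VC dimension (Alamo et al. (2009)), covering numbers or Rademacher complexity (Gao (2023); Lauer (2023)), or additive uncertainty (Gallo et al. (2026)). The theory of Garatti and Campi (2024) is a posteriori, and is informative when few scenarios support the solution. Choi et al. (2026) reduce the sample size by scaling the decision, with guarantees as $\epsilon\to0$.

Soudjani and Majumdar (2018) place the assumption on the uncertainty. If it satisfies *concentration of measure* with tail bound $h$, the chance constraint holds whenever the mean of the constraint function is at most $-h^{-1}(\epsilon)$. Their SP imposes this on the empirical mean, with an extra margin $\gamma$. Their Theorem 6 and Proposition 12 state that order $1/(\alpha\gamma^2)$ scenarios retain any given strictly feasible decision and make the solution safe, whatever the decision set. The first statement is correct. The second is not, because the solution depends on the samples (Example 3).

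To our knowledge, the best valid guarantee for arbitrary decision sets and Lipschitz constraints comes from the Wasserstein distance between the empirical and true distributions (Fournier and Guillin (2015); Mohajerin Esfahani and Kuhn (2018)). It requires order $\gamma^{-p}$ scenarios in dimension $p\ge3$. No argument through uniform convergence of the means can do better (Dudley (1969)).

In this paper we show that the same SP becomes safe before its means converge. We assume exponential concentration of all Lipschitz functions and a bound $\kappa$ on the slope of $h$ near level $\epsilon$. Up to logarithmic factors, the exponent of $1/\gamma$ then drops from $p$ to $\max\{2,p-1\}$. When $\gamma$ is at least about $\kappa^2$, it drops to $\max\{2,(p-1)/2\}$. In this regime the rate $\gamma^{-2}$ survives up to dimension five, and in higher dimensions the count is below the square root of the Wasserstein count. For exponential $h$ we show that these exponents are optimal among all rules with the same two guarantees.

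The reason for the gain is that an unsafe decision can deceive the SP only if it nearly attains the concentration inequality. This leaves little probability just outside its violation set, which is where overfitting would be strongest.

Section 2 fixes the assumptions, and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 compares the counts on a control problem.

## 2. PRELIMINARIES: CCP AND SP

Let $\delta\in\mathbb R^p$, $p\ge2$, have distribution $P$. Let $P_N$ be the empirical distribution of independent samples $\delta^1,\dots,\delta^N$, and write $Pf=\int f\,dP$. For an arbitrary set $\mathcal X$ and an arbitrary cost $J$, consider
$$\mathrm{CCP}:\quad\min_{x\in\mathcal X}J(x)\quad\text{s.t.}\quad P\big(g(x,\delta)>0\big)\le\epsilon,\tag{1}$$
where $\epsilon\in(0,1)$.

**Assumption 1.** (Concentration of Measure). Each $g(x,\cdot)$ is 1-Lipschitz for the Euclidean norm. Every 1-Lipschitz $f:\mathbb R^p\to\mathbb R$ is integrable and satisfies
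$$P(|f-Pf|>s)\le h(s)\le c_0e^{-s},\qquad s\ge0,\tag{2}$$
where $h$ is non-increasing with values in $[0,1]$, and $c_0\ge1$. We set $h(s)=1$ for $s<0$.

The normalization is a choice of units. If $g$ is $\rho$-Lipschitz and $h(s)\le c_0e^{-s/s_0}$, replace $\delta$ by $\delta/s_0$ and $g$ by $g/(\rho s_0)$.

**Assumption 2.** The numbers $t\ge0$ and $\kappa\in[\epsilon,c_0]$ satisfy $h(t-s)\le\epsilon+\kappa s$ for $0\le s\le1$.

Thus $t$ plays the role of $h^{-1}(\epsilon)$. The Poincaré and log-Sobolev bounds of Soudjani and Majumdar (2018, Theorems 16 and 17) satisfy both assumptions after scaling:
$$h(s)=\min\{1,6.8e^{-s}\},\qquad t=\log(6.8/\epsilon),\qquad\kappa=2\epsilon,\qquad c_0=6.8,\tag{3}$$
$$h(s)=\min\{1,2e^{-s^2/2}\},\qquad t=\sqrt{2\log(2/\epsilon)},\qquad\kappa=\epsilon e^{t},\qquad c_0=4.\tag{4}$$
Their bound for separately convex functions is not covered, since we use (2) for all Lipschitz functions.

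Their expected-constrained program and scenario program are
$$\mathrm{ECP}(\beta):\quad\min_{x\in\mathcal X}J(x)\quad\text{s.t.}\quad Pg(x,\cdot)+\beta+t\le0,$$
$$\mathrm{SP}(\gamma):\quad\min_{x\in\mathcal X}J(x)\quad\text{s.t.}\quad P_Ng(x,\cdot)+\gamma+t\le0.$$
Their Proposition 12 states that solutions of $\mathrm{SP}(\gamma)$ are feasible for (1) with confidence $1-\alpha$ if $N\ge M_v/(\alpha\gamma^2)$. Here $M_v$ bounds the variance of $g(x,\delta)$, and the SP is assumed feasible for all samples. In fact no dimension-free count can suffice.

**Example 3.** Let $\delta$ be standard Gaussian, let $\epsilon<1/2$, and use (4). Take $x=(a,b)$ with $a\in\mathbb R^p$, $|a|\le1$ and $0\le b\le t+2\gamma$. Put $J(x)=b$ and $g(x,\delta)=a^T\delta-b$. The SP is always feasible, and $M_v=1$.

If the sample mean satisfies $|\bar\delta|\ge t+\gamma$, every optimal solution has $b=0$ and $a\ne0$. It therefore has violation probability $1/2$. Since $N|\bar\delta|^2\sim\chi_p^2$, for fixed $N$ this happens with probability tending to one as $p\to\infty$.

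## 3. FROM SP BACK TO CCP

A *rule* maps the samples, possibly at random, to a set $\hat{\mathcal X}\subseteq\mathcal X$. It may use all the problem data except $P$. We consider the following two guarantees.

- **(S)** *Safety.* Outside an event of probability at most $\alpha$, every point of $\hat{\mathcal X}$ is feasible for CCP (1).
- **(R)** *Retention.* Each feasible point of $\mathrm{ECP}(2\gamma)$ belongs to $\hat{\mathcal X}$ with probability at least $1-\alpha$.

Put $\ell=\log(e+1/\kappa)$ and
$$\Psi=\begin{cases}0,&p=2,\\ (\kappa/\gamma)^2\log^5(e/\gamma),&p=3,\\ \gamma^{-2}\log^2(e/\gamma)+(\kappa\ell^4/\gamma)^4,&p=5,\\ \gamma^{-(p-1)/2}+(\kappa\ell^4/\gamma)^{p-1},&p=4\text{ or }p\ge6.\end{cases}$$

**Theorem 4.** There is a constant $D=D(p,c_0)$ with the following property. Under Assumptions 1 and 2, if $\gamma,\alpha\in(0,1)$ and
$$N\ge D\big[\gamma^{-2}\log(2/\alpha)+\Psi\big],\tag{5}$$
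then the feasible domain of $\mathrm{SP}(\gamma)$ satisfies (S) and (R).

Suppose $\mathrm{ECP}(2\gamma)$ attains its optimum. Then, with confidence $1-2\alpha$, the SP is feasible, its value is at most that optimum, and all its feasible points satisfy (1). This includes the local minimizers that a non-convex solver may return.

**Corollary 5.** Under Assumptions 1 and 2, let $\kappa^2\ell^8\le\gamma<1$. Then, after enlarging $D$, (S) and (R) hold when
$$N\ge D\big[\gamma^{-2}\log(2/\alpha)+\gamma^{-(p-1)/2}\big],$$
with an extra factor $\log^2(e/\gamma)$ on the last term if $p=5$.

*Proof.* We have $\kappa\ell^4/\gamma\le\gamma^{-1/2}$. Also $\kappa^2\log^5(e/\gamma)\le\gamma\log^5(e/\gamma)$, which is bounded. ∎

The next theorem shows that a different sampled program would not help.

**Theorem 6.** Let $h$ and $t$ be as in (3), and let $p\ge2$, $\epsilon\le1/20$, $\gamma\le1/100$ and $\alpha\le1/8$. There are a finite set $\mathcal X$ and a function $g$, 1-Lipschitz in $\delta$, with the following property. Any rule that satisfies (S) and (R) for every $P$ obeying (2) must use
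$$N\ge c_p\big[\gamma^{-2}\log(1/\alpha)+\gamma^{-(p-1)/2}+(\epsilon/\gamma)^{p-1}\big]\tag{6}$$
samples, where $c_p>0$ depends only on $p$.

**Remark 7.** Since $\kappa=2\epsilon$ in (3), the counts (5) and (6) differ only by constants, a power of $\log(1/\epsilon)$ in the last term, and powers of $\log(1/\gamma)$ when $p\in\{3,5\}$. Theorem 6 concerns the worst distribution allowed by (2) and rules that certify a set. It does not address a fixed distribution, or methods that only output one good point.

**Remark 8.** Let $W=\sup_f(P_N-P)f$, over 1-Lipschitz $f$, be the Wasserstein distance. If $g(x,\cdot)$ ranges over all 1-Lipschitz functions, the feasible domain of $\mathrm{SP}(\gamma)$ lies in that of $\mathrm{ECP}(0)$ exactly when $W\le\gamma$. If $P$ has a density, this takes at least order $\gamma^{-p}$ samples (Dudley (1969)). For $p\ge3$, Theorem 4 therefore cannot be proved by passing through $\mathrm{ECP}(0)$.

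## 4. CONCENTRATION NEAR THE VIOLATION SET

This section proves Theorem 4. Constants $C,c>0$ depend only on $p$ and $c_0$. We translate $\delta$ to have mean zero. Applying (2) to the coordinates, and then to the norm, gives
$$P(|\delta|>s)\le Ce^{-s}.\tag{7}$$

### 4.1 Two consequences of concentration

The first lemma is a standard martingale bound; see Maurer and Pontil (2021) for general versions.

**Lemma 9.** If $G(\delta^1,\dots,\delta^N)$ is $(1/N)$-Lipschitz in each argument, then $\mathbb P(G\ge\mathbb EG+s)\le e^{-Ns^2/(8c_0)}$ for $0\le s\le1$.

*Proof.* Given the past, the $i$th Doob increment of $NG$ has the form $Y=f(\delta^i)-Pf$ with $f$ 1-Lipschitz. By (2), $\mathbb E|Y|^m\le c_0m!$. Hence $\mathbb Ee^{uY}\le e^{2c_0u^2}$ for $0\le u\le1/2$. Multiply these conditional bounds and apply Markov's inequality with $u=s/(4c_0)$. ∎

Write $d_A$ for the distance to a non-empty closed set $A$. Distance functions are extremal for deviations from the mean (see Dzindzalieta (2012)). We measure how far $A$ is from attaining (2) by
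$$\Delta(A)=t-Pd_A.$$

**Lemma 10.** If $A$ is closed and $P(A)>\epsilon$, then $\Delta=\Delta(A)\ge0$. Moreover, for $s>0$ with $\Delta+s\le1$,
$$P(d_A<s)\le\epsilon+\kappa(\Delta+s),\qquad P(0<d_A<s)\le\kappa(\Delta+s).$$

*Proof.* If $d_A<s$, then $Pd_A-d_A>t-\Delta-s$. Hence $P(d_A<s)\le h(t-\Delta-s)$. If $\Delta<0$, the choice $s=-\Delta$ gives $P(A)\le\epsilon$, a contradiction. Assumption 2 now gives the first bound, and subtracting $P(A)$ gives the second. ∎

The second bound acts like the margin condition of Mammen and Tsybakov (1999). Here it is a consequence of concentration.

### 4.2 Empirical error on cubes

Put $R=1/8$, and call the numbers $r=2^{-i}R$, $i\ge0$, *scales*. Let $\mathcal Q_r$ be a grid of half-open cubes of diameter $r/4$ that partitions $\mathbb R^p$. Let $c_Q$ be the centre of $Q$. For $s\ge0$ define
$$\varphi_r(s)=\min\{s,(2s-r)_+\},\qquad\psi_r=\varphi_r-\varphi_{2r}.$$
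Both functions are 2-Lipschitz. The function $\psi_r$ is a tent that vanishes outside $(r/2,2r)$ and has maximum $\psi_r(r)=r$.

We use the theorem of Bronshtein (1976). Convex functions on a fixed cube in $\mathbb R^n$, with a fixed bound and Lipschitz constant, have $\eta$-nets in the supremum norm of log-cardinality $O(\eta^{-n/2})$. Its use for semi-concave functions follows Chizat et al. (2020) and Manole and Niles-Weed (2021). The transfer of nets through an infimal convolution follows Hundrieser et al. (2022).

**Lemma 11.** Fix $Q\in\mathcal Q_r$, and let $A$ range over all non-empty closed sets. On $Q$, the two families
$$\{\psi_r(d_A)\}\qquad\text{and}\qquad\{\varphi_r(d_A)-\varphi_r(d_A(c_Q))\}$$
are bounded by $r$. For $0<\eta\le r$, they have $\eta$-nets of log-cardinality at most $C(r/\eta)^{(p-1)/2}$.

*Proof.* The bound by $r$ is immediate. Rescale so that $r=1$. If $d_A\le1/2$ on $Q$, both functions vanish.

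Otherwise $d_A\ge1/4$ on $\overline Q$, so for each $a\in A$ the Hessian of $|\cdot-a|$ is at most $4I$ there. Hence
$$y\mapsto2|y-c_Q|^2-d_A(y)+d_A(c_Q)$$
is a supremum of convex functions on $\overline Q$. It is also 2-Lipschitz and bounded by 1. Bronshtein's theorem on each of the $2p$ facets gives a net of the required size for the boundary values of $d_A-d_A(c_Q)$.

A segment from $y\in Q$ to its nearest point of $A$ crosses $\partial Q$. Therefore
$$d_A(y)=\min_{z\in\partial Q}\{|y-z|+d_A(z)\}.$$
So two functions of the form $d_A-d_A(c_Q)$ that are $\eta$-close on $\partial Q$ are $\eta$-close on $Q$.

Finally, both families depend in a Lipschitz way on the function $d_A-d_A(c_Q)$ and the number $\min\{d_A(c_Q),3\}$. Discretizing this number adds $\log(C/\eta)$ to the log-cardinality. ∎

Let $Z_Q$ and $Z'_Q$ be the suprema of $|(P_N-P)(f1_Q)|$ over the first and second family. Call $k$ *admissible* if $k\ge\max\{2,(p-1)/2\}$, with $k>2$ when $p=5$.

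**Lemma 12.** For admissible $k$,
$$\mathbb EZ_Q+\mathbb EZ'_Q\le Cr\,P(Q)^{1-1/k}N^{-1/k}.\tag{8}$$
Here $C$ may also depend on $k$, which will be chosen as a function of $p$. For $p=5$ and $k=2$, (8) holds with an extra factor $\log(eN)$. Moreover,
$$\mathbb EZ_Q\le2rP(Q),\qquad\operatorname{Var}Z_Q\le r^2P(Q)/N.\tag{9}$$

*Proof.* Symmetrize with independent random signs $\zeta_i$, and condition on the $n$ samples that fall in $Q$. Dudley's truncated entropy bound (see von Luxburg and Bousquet (2004)) and Lemma 11 give
$$\mathbb E_\zeta\sup_f\Big|\sum_{\delta^i\in Q}\zeta_if(\delta^i)\Big|\le C\inf_{0\le\eta\le r}\Big(n\eta+\sqrt n\int_\eta^r(r/z)^{(p-1)/4}dz\Big).$$
Take $\eta=0$ for $p\le4$, and $\eta=rn^{-2/(p-1)}$ for $p\ge5$. The result is at most $Crn^{1-1/k}$, or $Cr\sqrt n\log(eN)$ in the exceptional case. Jensen's inequality and $\mathbb En=NP(Q)$ give (8).

The first bound in (9) follows from $Z_Q\le r(P_N(Q)+P(Q))$. Resampling one scenario changes $Z_Q$ by at most $r/N$, and only if its old or new value lies in $Q$. The Efron–Stein inequality gives the variance bound. ∎

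For a finite collection $\mathcal S\subset\mathcal Q_r$ and $m>0$, put
$$\Theta(\mathcal S,m)=\max\Big\{\sum_{Q\in\mathcal S'}Z_Q:\ \mathcal S'\subseteq\mathcal S,\ \sum_{Q\in\mathcal S'}P(Q)\le m\Big\}.$$

**Lemma 13.** If $|\mathcal S|\le K$ and $k$ is admissible, then
$$\mathbb E\,\Theta(\mathcal S,m)\le Cr\sum_{j\in\{2,k\}}m^{1-1/j}(K/N)^{1/j}.$$
Let $1\le H\le K$. The expected maximum of $\Theta(\mathcal S,m)$ over at most $e^H$ fixed collections of this size obeys the same bound, with $CrH/N$ added.

*Proof.* Discard cubes of probability zero. By (8) and Hölder's inequality, $\sum_{\mathcal S'}\mathbb EZ_Q\le Crm^{1-1/k}(K/N)^{1/k}$. By the Cauchy–Schwarz inequality, simultaneously for all allowed $\mathcal S'$,
$$\sum_{Q\in\mathcal S'}(Z_Q-\mathbb EZ_Q)\le\Big(m\sum_{Q\in\mathcal S}\frac{(Z_Q-\mathbb EZ_Q)^2}{P(Q)}\Big)^{1/2}.$$
By (9), the right side has mean at most $r\sqrt{mK/N}$. This proves the first claim.

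Next, $\Theta(\mathcal S,m)$ is the supremum of $(P_N-P)f$ over the functions $f=\sum_{Q\in\mathcal S'}\pm\psi_r(d_{A_Q})1_Q$. This class is separable in the supremum norm and satisfies $|f|\le r$ and $Pf^2\le r^2m$. For such a class, the inequality of Bousquet (2002) gives
$$\Theta\le2\mathbb E\Theta+Cr\big(\sqrt{my/N}+y/N\big)$$
with probability at least $1-e^{-y}$, for every $y>0$. Take a union bound, integrate over $y\ge H$, and use $H\le K$. ∎

### 4.3 Geometry of nearly extremal sets

For $L\ge1$, let $\mathcal Q_{r,L}=\{Q\in\mathcal Q_r:|c_Q|\le L\}$. It has at most $CL^pr^{-p}$ members. Call a cube *active* for $A$ if $\psi_r(d_A)$ is not identically zero on it. The next lemma splits the active cubes into a thin shell and a remainder of very small probability.

**Lemma 14.** For each scale $r<R$ and each $L\ge1$, there is a family $\mathfrak S$ of subcollections of $\mathcal Q_{r,L}$ such that
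$$\log|\mathfrak S|\le CL^pr^{-(p-1)/2},\qquad|\mathcal S|\le CL^pr^{1-p}\quad\text{for all }\mathcal S\in\mathfrak S,$$
and the following holds. Let $A$ be closed, with $P(A)>\epsilon$ and $\Delta=\Delta(A)\le1/2$. Then:

(a) the active cubes have total probability at most $\kappa(\Delta+3r)$;

(b) for some $\mathcal S\in\mathfrak S$, the active cubes of $\mathcal Q_{r,L}\setminus\mathcal S$ have total probability at most $\kappa(\Delta+3\kappa r)$.

*Proof.* On an active cube, $0<d_A<3r$. So (a) follows from Lemma 10. If $r>R/16$, take $\mathfrak S=\{\mathcal Q_{r,L}\}$. Assume from now on that $r\le R/16$.

*The family.* Apply Lemma 11 with $\eta=r/2$ on each of the at most $CL^p$ cubes of $\mathcal Q_R$ that meet the ball $\{|y|\le L\}$. This gives at most $\exp(CL^pr^{-(p-1)/2})$ non-empty closed sets $F'$ such that every function $\psi_R(d_F)$ is within $r$ of some $\psi_R(d_{F'})$ on that ball. Let $\mathfrak S$ consist of the collections
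$$\mathcal S(F')=\{Q\in\mathcal Q_{r,L}:\ |d_{F'}(c_Q)-R|\le7r\}.$$
We have $R-2|s-R|\le\psi_R(s)\le(R-|s-R|)_+$. Hence, for the set $F'$ that approximates $F$ and for $Q\in\mathcal Q_{r,L}$,
$$|d_F(c_Q)-R|\le3r\quad\Longrightarrow\quad Q\in\mathcal S(F').\tag{10}$$

*Size of a shell.* Let $Q\in\mathcal S(F')$. Let $z\in F'$ be nearest to $c_Q$, at distance $d\ge R/2$. Assign to $Q$ a signed coordinate vector $u$ with $u^T(z-c_Q)\ge d/\sqrt p$. For $0\le s\le R/(2\sqrt p)$,
$$d_{F'}(c_Q+su)\le\big(d^2-2sd/\sqrt p+s^2\big)^{1/2}\le d-\frac{s}{2\sqrt p}.$$
If also $s>28\sqrt p\,r$, the right side is less than $R-7r$.

Consequently, a stretch of length $R/(2\sqrt p)$ in a grid row parallel to $u$ contains at most $C$ cubes assigned to $u$: apply the last bound to the first such cube. There are at most $C(L/r)^{p-1}$ rows, $CL$ stretches per row and $2p$ directions. This gives $|\mathcal S(F')|\le CL^pr^{1-p}$.

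*The remaining cubes.* Put $F=\{d_A\ge R\}$, with $d_F=\infty$ if $F$ is empty. Enlarge $A$ to the closed set
$$B=A\cup\{y:\ d_A(y)\le3r,\ d_F(y)\ge R\}.$$
If $z\in F$, the closed ball of radius $d_A(z)-R$ about $z$ lies in $F$. Thus $d_F(y)\ge R$ forces $|y-z|\ge d_A(z)$. It follows that $d_B=d_A$ on $F$, and so
$$0\le d_A-d_B\le3r\,1_{\{0<d_A<R\}}.$$
By Lemma 10, $P(0<d_A<R)\le\min\{1,\kappa\}$. Hence $\Delta(B)\le\Delta+3r\min\{1,\kappa\}<1$. Apply Lemma 10 to $B$, let $s\downarrow0$, and subtract $P(A)>\epsilon$. This yields
$$P(B\setminus A)\le\kappa(\Delta+3\kappa r).$$

Active cubes are disjoint from $A$, so this bounds the probability of those contained in $B$. Any other active cube contains a point where $d_F<R$, and therefore $d_F(c_Q)<R+r$. It also satisfies $d_F(c_Q)\ge R-d_A(c_Q)\ge R-3r$. If it belongs to $\mathcal Q_{r,L}$, then by (10) it belongs to $\mathcal S(F')$. ∎

### 4.4 Proof of Theorem 4

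A feasible point $x$ of $\mathrm{ECP}(2\gamma)$ is rejected only if $(P_N-P)g(x,\cdot)>\gamma$. So (R) follows from Lemma 9. We now prove (S).

**Step 1: reduction to distance functions.** Suppose $x$ is feasible for $\mathrm{SP}(\gamma)$ but not for (1). Let $A$ be the closure of $\{g(x,\cdot)>0\}$. Then $P(A)>\epsilon$ and $g(x,\cdot)\ge-d_A$, so $P_Nd_A\ge t+\gamma$. If $\Delta(A)>1/2$, then $W>1/2$. Otherwise $\Gamma\ge\gamma$, where
$$\Gamma=\sup\{(P_Nd_A-t)_+:\ A\text{ closed},\ P(A)>\epsilon,\ \Delta(A)\le1/2\},$$
and an empty supremum is zero.

Both $W$ and $\Gamma\le W$ are $(1/N)$-Lipschitz in each sample. By (7), the third moment of $P$ is bounded. Theorem 1 of Fournier and Guillin (2015) then gives $\mathbb EW\le CN^{-1/p}\log(1+N)$, which is at most $1/4$ for large $D$. It suffices to show that
$$\mathbb E\Gamma\le\gamma/2.\tag{11}$$
Indeed, Lemma 9 then bounds the failure probability by $e^{-N/(128c_0)}+e^{-N\gamma^2/(32c_0)}\le\alpha$.

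**Step 2: decomposition.** Fix a set $A$ in the definition of $\Gamma$, and write $\Delta=\Delta(A)$. Let $r_A$ be the largest scale with $2\kappa r_A\le\Delta+\gamma/4$. Let $r_0\le r_A$ be the largest scale with $2\kappa r_0\le\gamma/4$. With the sum running over scales,
$$d_A=\varphi_R(d_A)+\sum_{r_A\le r<R}\psi_r(d_A)+\big(d_A-\varphi_{r_A}(d_A)\big).\tag{12}$$

The last term lies between $0$ and $r_A1_{\{d_A<R\}}$. The cubes of $\mathcal Q_R$ that meet $\{d_A<R\}$ lie in $\{d_A<2R\}$, which has probability at most $2\kappa$ by Lemma 10. So $P_N-P$ applied to the last term is at most
$$\Delta+\gamma/4+\sum_{Q\in\mathcal Q_R}|P_N(Q)-P(Q)|.$$

In the first term, subtract the constant $\varphi_R(d_A(0))$ and split over $\mathcal Q_R$. Its contribution, together with the sum just displayed, is at most
$$U=\sum_{Q\in\mathcal Q_R}\Big[Z'_Q+(1+2|c_Q|)\,|P_N(Q)-P(Q)|\Big].$$

For each scale in the middle sum, maximality of $r_A$ gives $\Delta\le4\kappa r$. Choose a number $L=L(r)\ge1$. By Lemma 14, $(P_N-P)\psi_r(d_A)$ is at most
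$$Y_r=\Theta(\mathcal Q_{r,L},7\kappa^2r)+\max_{\mathcal S\in\mathfrak S}\Theta(\mathcal S,7c_0\kappa r)+\sum_{Q\in\mathcal Q_r\setminus\mathcal Q_{r,L}}Z_Q.$$

Neither $U$ nor $Y_r$ depends on $A$. Since $P_Nd_A-t=(P_N-P)d_A-\Delta$, the term $\Delta$ cancels, and
$$\Gamma\le\gamma/4+U+\sum_{r_0\le r<R}Y_r.\tag{13}$$

**Step 3: expectations.** Put $k_0=\max\{2,(p-1)/2\}$. By (7), (8) and $\mathbb E|P_N(Q)-P(Q)|\le\sqrt{P(Q)/N}$, we have $\mathbb EU\le CN^{-1/k_0}$, with an extra factor $\log(eN)$ if $p=5$. By (5), $\mathbb EU\le\gamma/8$ for large $D$.

It remains to prove $\sum_r\mathbb EY_r\le\gamma/8$. The sum is empty if $r_0=R$. We may therefore assume $r_0<R$, in which case
$$\gamma/16<\kappa r_0\le\gamma/8.\tag{14}$$
For admissible $k$, Lemma 13 gives
$$\mathbb EY_r\le C\sum_{j\in\{2,k\}}(a_j+b_j)+Cv+Cw,$$
where
$$a_j=\kappa^{2-2/j}r^{2-(p+1)/j}\Big(\frac{L^p}N\Big)^{1/j},\qquad b_j=\kappa^{1-1/j}r^{2-p/j}\Big(\frac{L^p}N\Big)^{1/j},$$
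$$v=r^{(3-p)/2}\frac{L^p}N,\qquad w=\sum_{Q\in\mathcal Q_r\setminus\mathcal Q_{r,L}}\mathbb EZ_Q.$$

**Step 4: dimensions two and three.** Take $k=2$ and $L=8\log(1/r)$. Group the cubes into annuli of unit width, and apply (7) and the Cauchy–Schwarz inequality in each. This gives
$$\sum_{|c_Q|>L}\sqrt{P(Q)}\le Cr^{-p/2}e^{-L/4}.$$
Hence $w\le Cr^{3-p/2}N^{-1/2}$ by (8).

The terms $b_2$ and $w$ contain positive powers of $r$, and so does $a_2$ when $p=2$. By (14), both $L$ and the number of scales are at most $C\log(e/\gamma)$. Therefore
$$\sum_r\mathbb EY_r\le\frac C{\sqrt N}+\frac{C\log^4(e/\gamma)}N+1_{\{p=3\}}\frac{C\kappa\log^{5/2}(e/\gamma)}{\sqrt N}\le\frac{C\gamma}{\sqrt D}.$$

**Step 5: dimensions four and higher.** Take $k=\max\{2,(2p-1)/4\}$, which is admissible. Write $r=\lambda r_0$ with $\lambda\in\{1,2,4,\dots\}$. For a constant $L_0\ge1$, put
$$L=L_0\ell+2\log\lambda,\qquad\Lambda=(L_0+2\log\lambda)^p.$$
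Since $e^{-\ell}\le\kappa$ and $\ell\ge1$, (7), (9) and (14) give $w\le Cre^{-L}\le Ce^{-L_0}\gamma/\lambda$. Fix $L_0$ so that the terms $Cw$ sum to at most $\gamma/16$.

By (5) and (14), $N\ge cD(\ell^4/r_0)^{p-1}$ and $N\ge D\gamma^{-(p-1)/2}$. The geometric mean of these bounds, with weights $\frac{p-3}{p-1}$ and $\frac2{p-1}$, is
$$N\ge cD\gamma^{-1}(\ell^4/r_0)^{p-3}.$$
Since $4(p-3)\ge p$ and $L^p\le\Lambda\ell^p$, we obtain
$$\frac{L^p}N\le\frac{C\Lambda}D\min\{r_0^{p-1},\ \gamma r_0^{p-3}\}.$$
Use the first entry of the minimum for $a_j$, and the second for $b_j$ and $v$:
$$a_j\le C(\Lambda/D)^{1/j}\,(\kappa r_0)^{2-2/j}\,\lambda^{2-(p+1)/j},$$
$$b_j\le C(\Lambda/D)^{1/j}\,(\kappa r_0)^{1-1/j}\gamma^{1/j}r_0^{1-2/j}\,\lambda^{2-p/j},$$
$$v\le C(\Lambda/D)\,\gamma r_0^{(p-3)/2}\,\lambda^{(3-p)/2}.$$
In each line the product of the factors involving $\kappa$, $r_0$ and $\gamma$ is at most $\gamma$, by (14) and $j\ge2$. Every exponent of $\lambda$ is negative, except in $b_2$ when $p=4$. Apart from that exception, these terms sum over all scales to at most $CD^{-1/k}\gamma$.

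For $p=4$ we have $b_2=\kappa^{1/2}L^2N^{-1/2}$. Here $N\ge cD(\gamma^{-2})^{3/4}(r_0^{-3})^{1/4}$, so (14) gives $N^{-1/2}\le CD^{-1/2}\gamma\kappa^{-1/4}r_0^{1/8}$. Thus
$$\sum_rb_2\le CD^{-1/2}\gamma\,\kappa^{1/4}r_0^{1/8}\big(\ell+\log(1/r_0)\big)^3\le CD^{-1/2}\gamma.$$

In every dimension, a large $D$ gives $\sum_r\mathbb EY_r\le\gamma/8$. With (13), this proves (11) and the theorem. ∎

## 5. LOWER BOUNDS

This section proves Theorem 6, with $h$ as in (3). Constants now depend only on $p$. We construct one instance for each term of (6), and let $\mathcal X$ be the disjoint union of their decision sets.

### 5.1 Distributions that satisfy the concentration bound

For $0<q\le0.051$, put
$$\tau=\tau(q)=\log(6.8/q),\qquad T=T(q)=\tau/(1-q).$$
In this range, $q(T+1)\le1/2$ and $T+1<2\tau$.

**Lemma 15.** Let $P$ have finite support of diameter at most $T+1$. Suppose the support consists of a *core* of diameter at most 1 and a *fringe* $O$ of probability $q$. If
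$$Pd_B\le\tau+P(O\setminus B)/q\qquad\text{for all non-empty }B\subseteq O,\tag{15}$$
then $P$ satisfies (2).

*Proof.* Let $f$ be 1-Lipschitz. There is nothing to prove for $s\le\log6.8$. On the core,
$$|f-Pf|\le1+q(T+1)<\log6.8.$$
So for larger $s$, the set $B$ of support points with $|f-Pf|>s$ lies in $O$. If $s\le\tau$, then $P(B)\le q\le h(s)$.

Now let $s>\tau$ and $B\ne\emptyset$. Since $T+1<2\tau$, the function $f-Pf$ has one sign on $B$, say positive. Integrating $f>Pf+s-d_B$ and using (15) gives
$$s<Pd_B\le\tau+1-P(B)/q\le\tau+\log\big(q/P(B)\big).$$
Hence $P(B)\le qe^{\tau-s}=h(s)$. ∎

From now on $q=\epsilon e^\gamma$. Then $q\le0.051$, $\tau=t-\gamma$ and $q-\epsilon\ge\epsilon\gamma$. Each decision $x$ has a finite set $A_x$ and the constraint function $g(x,\cdot)=\gamma-d_{A_x}$. Thus $x$ violates (1) if $P(A_x)>\epsilon$, and is feasible for $\mathrm{ECP}(2\gamma)$ if
$$Pd_{A_x}\ge\tau+4\gamma.\tag{16}$$

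### 5.2 The term $\gamma^{-2}\log(1/\alpha)$

Use one decision $x$, with $A_x=\{0\}$. Let $q_1=\epsilon e^{-3\gamma}$ and $\xi=T(q_1)-T(q)$. The derivative of $T$ with respect to $\tau$ lies in $[0,1.06]$, so $0\le\xi\le5\gamma$.

Let $P_0$ put mass $q$ at $0$ and mass $(1-q)/2$ at each of the points $(T\pm\frac12)e_1$. Let $P_1$ put masses $q_1$ and $(1-q_1)(\frac12\pm\xi)$ at the same points. The mean distances to $0$ are $\tau(q)$ and $\tau(q_1)=\tau+4\gamma$. Both distributions therefore satisfy (2), by Lemma 15.

The decision is unsafe under $P_0$ and satisfies (16) under $P_1$. So the event $x\in\hat{\mathcal X}$ tests $P_0$ against $P_1$ with both errors at most $\alpha$. The likelihood ratio is $1+O(\gamma)$, which gives $\mathrm{KL}(P_0,P_1)\le C\gamma^2$. The two errors of any test sum to at least $\frac12e^{-N\,\mathrm{KL}(P_0,P_1)}$ (Tsybakov (2009), Lemma 2.6). Since $\alpha\le1/8$, this yields $N\ge c\gamma^{-2}\log(1/\alpha)$.

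### 5.3 A symmetry argument

The other two instances use a variant of the standard hypercube construction. Decisions and distributions $P_\sigma$ are both indexed by $\sigma\in\{\pm\}^M$, and decision $\sigma$ satisfies (16) under $P_\sigma$. Each sample reveals at most one coordinate of $\sigma$. The likelihood of the samples does not depend on the unrevealed coordinates.

Draw $\sigma$ uniformly, and obtain $\sigma'$ by flipping all unrevealed coordinates. Given the samples, those coordinates are independent and uniform. Hence $(\sigma',\hat{\mathcal X})$ has the same law as $(\sigma,\hat{\mathcal X})$. By (R), $\sigma'\in\hat{\mathcal X}$ with probability at least $1-\alpha$. Then (S) gives
$$\mathbb P\big(P_\sigma(A_{\sigma'})\le\epsilon\big)\ge1-2\alpha\ge3/4.\tag{17}$$

### 5.4 The term $\gamma^{-(p-1)/2}$

Put $R=1/8$, $\eta=5\gamma$ and $w=2q\eta$. Choose unit vectors $\theta_{j,\pm}$, $1\le j\le M$, with pairwise distances in $[4\sqrt\eta,1]$. Packing a spherical cap allows $M\ge c\gamma^{-(p-1)/2}$.

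Under $P_\sigma$, choose $j$ uniformly, set $\theta=\theta_{j,\sigma_j}$, and output

- the core point $R\theta$, with probability $1-q$;
- the inner fringe point $(R+T)\theta$, with probability $w$;
- the outer fringe point $(R+T+\eta)\theta$, with probability $q-w$.

For unit vectors $\theta,\theta'$ we have
$$|a\theta-b\theta'|^2=(a-b)^2+ab|\theta-\theta'|^2.\tag{18}$$
Hence the support has diameter at most $R+T+\eta\le T+1$.

To check (15), suppose $B$ misses fractions $u$ and $u'$ of the inner and outer points. Put $\mu=P_\sigma(O\setminus B)=wu+(q-w)u'$. A core point is within $T$ of $B$ if its inner point is in $B$. It is within $T+\eta$ if its outer point is in $B$, and it is always within $T+\eta+R$. Therefore
$$P_\sigma d_B\le\tau+\eta u+Ru'+(T+1)\mu\le\tau+\mu/q,$$
because $\eta=w/(2q)$, $R\le(q-w)/(2q)$ and $T+1\le1/(2q)$.

Let $A_\sigma$ consist of all the points $(R+T+\eta)\theta_{j,\pm}$ and the points $(R+T)\theta_{j,-\sigma_j}$. A core point of $P_\sigma$ is at distance at least $T+\eta$ from the former. By (18), its squared distance to the latter is at least $T^2+2\eta(R+T)\ge(T+\eta)^2$. Thus
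$$P_\sigma d_{A_\sigma}\ge(1-q)(T+\eta)\ge\tau+4\gamma,$$
which is (16).

The set $A_{\sigma'}$ contains every fringe point of $P_\sigma$ except the inner points with a revealed index. So $P_\sigma(A_{\sigma'})\ge q-wN/M$. Since $w\le11\epsilon\gamma$ and $q-\epsilon\ge\epsilon\gamma$, (17) forces $N\ge M/11$.

### 5.5 The term $(\epsilon/\gamma)^{p-1}$

We may assume that $\epsilon/\gamma$ exceeds a large constant, since otherwise Section 5.2 suffices. Put $w=q/2$, $r=8\gamma/q$ and $a=Te_1$. In the half-ball $\{y:|y-a|\le1/4,\ y_1\ge T\}$, choose points $y_{j,\pm}$, $1\le j\le M$, at distance at least $r$ from each other and from $a$. We can take $M\ge c(\epsilon/\gamma)^p$.

Let $P_\sigma$ put mass $1-q$ at the core point $0$, mass $w$ at $a$, and mass $w/M$ at each $y_{j,\sigma_j}$. To check (15), again write $\mu=P_\sigma(O\setminus B)$. If $a\in B$, then $P_\sigma d_B\le\tau+\mu/4$. If $a\notin B$, then $\mu\ge q/2$ and
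$$P_\sigma d_B\le(1-q)(T+1/4)+q/2\le\tau+1/2\le\tau+\mu/q.$$

Set $A_\sigma=\{a\}\cup\{y_{j,-\sigma_j}:j\le M\}$. Then $P_\sigma d_{A_\sigma}\ge\tau+wr=\tau+4\gamma$, which is (16).

Let $n$ be the number of revealed indices. Then $\mathbb En\le wN$ and $P_\sigma(A_{\sigma'})=q-wn/M$. By (17) and Markov's inequality,
$$\frac34\le\mathbb P\Big(n\ge\frac{\epsilon\gamma M}w\Big)\le\frac{w^2N}{\epsilon\gamma M}.$$
Hence $N\ge c(\epsilon/\gamma)^{p-1}$. The three bounds together prove Theorem 6. ∎

## 6. CASE STUDY: LQG WITH NONLINEAR FEEDBACK

The LQG benchmark of Soudjani and Majumdar (2018) has scalar Gaussian noise over five steps, so $p=5$. The stacked state trajectory $\xi(x,\delta)$ must stay in a ball of radius $b$. Let $\mathcal X$ be the set of all causal feedback laws for which $\delta\mapsto\xi(x,\delta)$ is $\rho$-Lipschitz, and put $g=(|\xi|-b)/\rho$. Assumptions 1 and 2 hold with (4). We compare orders in $\gamma$ at a fixed confidence.

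**Our bound.** Theorem 4 gives order $\gamma^{-4}$ for every $\epsilon$. Corollary 5 gives order $\gamma^{-2}\log^2(e/\gamma)$ when $\gamma\ge\kappa^2\ell^8$. This threshold is $\epsilon^{2-o(1)}$ as $\epsilon\to0$.

**Wasserstein bound.** The bound of Fournier and Guillin (2015) gives order $\gamma^{-5}$ for the same program.

**Bounds through the number of decision variables.** These do not apply, because $\mathcal X$ is infinite-dimensional. For a fixed finite-dimensional parametrization, such as open-loop inputs, the covering argument of Wang and Ahmed (2008) already gives order $\gamma^{-2}$ up to a logarithm.

## 7. CONCLUSION

We bounded the number of scenarios that make the averaged scenario program safe over an arbitrary decision set. The bound assumes a constraint that is Lipschitz in the uncertainty, exponential concentration and a slope bound on $h$. For $p\ge3$ it lowers the Wasserstein exponent by at least one. For $p\ge5$ it more than halves that exponent when $\gamma\ge\kappa^2\ell^8$. For the exponential bound (3) and small parameters, no rule with the same safety and retention guarantees does better, apart from constants and logarithmic factors. We have not made the constants explicit, and the logarithmic gaps of Remark 7 remain open.

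## REFERENCES

Alamo, T., Tempo, R., and Camacho, E.F. (2009). Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Transactions on Automatic Control*, 54(11), 2545–2559.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6), 495–500.

Bronshtein, E.M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17(3), 393–398.

Campi, M.C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3), 1211–1230.

Chizat, L., Roussillon, P., Léger, F., Vialard, F.X., and Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. In *Advances in Neural Information Processing Systems*, 33.

Choi, J., Deo, A., Lagoa, C., and Subramanyam, A. (2026). Decision scaling for rare chance-constrained programs. arXiv:2603.17344.

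Dudley, R.M. (1969). The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics*, 40(1), 40–50.

Dzindzalieta, D. (2012). Extremal Lipschitz functions in the deviation inequalities from the mean. arXiv:1205.6300.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162, 707–738.

Gallo, A.J., Zoggia, M., Falsone, A., Prandini, M., and Garatti, S. (2026). Robustness certificates in data-driven non-convex optimization with additively-uncertain constraints. arXiv:2602.21090.

Gao, R. (2023). Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research*, 71(6), 2291–2306.

Garatti, S. and Campi, M.C. (2024). Non-convex scenario optimization. *Mathematical Programming*. doi:10.1007/s10107-024-02074-3.

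Hundrieser, S., Staudt, T., and Munk, A. (2022). Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.

Lauer, F. (2023). Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891.

Luedtke, J. and Ahmed, S. (2008). A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization*, 19(2), 674–699.

Mammen, E. and Tsybakov, A.B. (1999). Smooth discrimination analysis. *Annals of Statistics*, 27(6), 1808–1829.

Manole, T. and Niles-Weed, J. (2021). Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181.

Maurer, A. and Pontil, M. (2021). Concentration inequalities under sub-Gaussian and sub-exponential conditions. In *Advances in Neural Information Processing Systems*, 34.

Mohajerin Esfahani, P. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming*, 171, 115–166.

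Soudjani, S. and Majumdar, R. (2018). Concentration of measure for chance-constrained optimization. *IFAC-PapersOnLine*, 51(16), 277–282.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Luxburg, U. and Bousquet, O. (2004). Distance-based classification with Lipschitz functions. *Journal of Machine Learning Research*, 5, 669–695.

Wang, W. and Ahmed, S. (2008). Sample average approximation of expected value constrained stochastic programs. *Operations Research Letters*, 36(5), 515–519.
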